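# Near-Ideal Recovery with an Arbitrary Unitarily Invariant Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

In [1], Ahsen and Vidyasagar ask what a penalty norm must satisfy for its minimization to show "near-ideal behavior," and give a sufficient condition based on decomposability and restricted isometry. This paper answers the question for every unitarily invariant norm on $d\times b$ matrices, $d\le b$, with the measurements allowed to be arbitrary linear functionals. The answer depends on one number $\rho$, the fraction of the energy of a subgradient that must lie in its $k$ leading singular values. Recovery of rank $k$ matrices is impossible with fewer than $\rho db$ measurements, while $C\rho db\log(2\rho d)$ measurements give near-ideal behavior. Both bounds are attained up to constants, and a single measurement map serves all penalties with a given $\rho$. Gaussian maps can need polynomially more measurements. The same construction determines the Gelfand widths between any two unitarily invariant norms, up to a constant in the error and one logarithm in the number of measurements. The theorem on penalties also holds, with one more logarithm, for sparse and group sparse vectors.

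## 1 Introduction

A basic theorem of compressed sensing [4] states that, under the restricted isometry property (RIP), $\ell_1$-norm minimization recovers a vector with an error controlled by the noise level and by the distance to the sparse vectors. Nuclear norm minimization does the same for low-rank matrices [5, 25]. Both norms are decomposable in the sense of [18]. Ahsen and Vidyasagar [1] call an error bound of this kind near-ideal behavior, and propose to find the properties of a norm that produce it. They introduce the weaker notion of $\gamma$-decomposability, which covers the sorted $\ell_1$-norm.

Sufficient conditions of this kind leave the main quantitative question open. Given a penalty, how many measurements does it need, if we may choose the measurements to suit it? Existing general theories fix the type of measurement first. The descent cone theory of [2, 7] is sharp for Gaussian maps, and [26, 27] study arbitrary penalties under the RIP. The lower bounds of [19] compare subgradient geometry with the behavior of random maps. Bounds valid for all maps come mainly from Gelfand widths, which for matrices have been studied for Schatten norms [6, 15, 23, 24]. We know of no earlier result that covers all unitarily invariant norms.

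In this paper we prove the following.

1. For every unitarily invariant penalty, the least number of measurements is given, within one logarithmic factor, by an explicit formula in its subgradients.
2. The logarithm is needed for some penalties and not for others.
3. One map is, with the same overhead, as good as the best map for every pair of unitarily invariant norms at once.

These results cannot be obtained from Gaussian maps. Suppose a rank one $d\times d$ matrix is to be recovered by minimizing the sum of the $\sqrt d$ largest singular values. Gaussian maps need on the order of $d^2$ measurements, whereas the optimal order is $d^{3/2}$.

The main work is therefore the construction of a new measurement map. It has two stages, repeated at several scales. The first stage embeds the row and column spaces in tensor products so that every low-dimensional subspace becomes almost maximally entangled. This idea comes from quantum information theory [12, 14]. The second stage tests small blocks against a quantum expander [13, 22]. The arrangement is a matrix counterpart of the expander code subspaces of [11]. Structured subspaces were also used for widths in mixed norms in [16].

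As in [1, 4], we separate the deterministic consequences of a property of the map (Sections 5 and 6) from the probabilistic construction of maps having that property (Section 7).

## 2 Preliminaries

Signals belong to $\mathbb R^{d\times b}$, and $n=db$. We treat two settings together.

- In the **matrix setting**, $d\le b$, and $s(z)\in\mathbb R^d$ lists the singular values of $z$ in nonincreasing order.
- In the **group setting**, the rows of $z$ are the groups, and $s(z)$ lists their Euclidean norms in nonincreasing order. The case $b=1$ is conventional sparsity.

A signal is **$k$-sparse** if $s_{k+1}(z)=0$, where $1\le k<d$. In the matrix setting this means rank at most $k$.

A vector $a\in\mathbb R^d$ is **sorted** if it is nonnegative and nonincreasing. We write $a^*$ for the sorted vector of magnitudes of $a$, and $a_{\le t}$, $a_{>t}$ for the parts of $a$ on the indicated coordinates. The Euclidean or Frobenius norm is $\|\cdot\|_2$, the operator norm is $\|\cdot\|_{\rm op}$, and the nuclear norm is $\|\cdot\|_*$. We put $\|z\|_{(t)}=s_1(z)+\dots+s_t(z)$, and likewise for vectors. The letters $c,C$ denote positive absolute constants that may change from line to line.

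A norm $\varphi$ on $\mathbb R^d$ is **symmetric** if $\varphi(a)=\varphi(a^*)$. It defines the penalty
$$\|z\|_\varphi:=\varphi(s(z)).$$
In the matrix setting these are exactly the unitarily invariant norms. We use the inequalities of von Neumann and Mirsky [3],
$$\langle z,z'\rangle\le\langle s(z),s(z')\rangle,\qquad \varphi(s(z)-s(z'))\le\|z-z'\|_\varphi. \tag{1}$$
They hold in the group setting too, by applying the diagonal case to the vectors of row norms. Moreover, given $h$ and a sorted $\xi$, there is an $x$ such that
$$s(x)=\xi,\qquad \|x+\tau h\|_\varphi=\varphi(\xi-\tau s(h))\quad\text{for all }\tau. \tag{2}$$
Indeed, give $x$ the singular vectors, or the row order and row directions, of $-h$. This way of passing between matrices and vectors is used in [20].

For $\xi\ne0$, the subdifferential $\partial\varphi(\xi)$ consists of the vectors $w$ of dual norm one with $\langle w,\xi\rangle=\varphi(\xi)$. If $\xi$ is sorted and $w\in\partial\varphi(\xi)$, then $w^*\in\partial\varphi(\xi)$, because $\langle w^*,\xi\rangle\ge\langle w,\xi\rangle$.

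**Definition 1.** The **head fraction** of $\varphi$ of order $k$ is
$$\rho_k(\varphi):=\sup_{\xi}\ \min_{w\in\partial\varphi(\xi)}\frac{\|(w^*)_{\le k}\|_2^2}{\|w\|_2^2}, \tag{3}$$
where $\xi$ ranges over the nonzero vectors with at most $k$ nonzero entries.

Clearly $k/d\le\rho_k(\varphi)\le1$. This number will replace decomposability. The next notion will replace the RIP.

**Definition 2.** A sorted vector $a$ is **$\delta$-diffuse** if
$$\|a\|_{(t)}\ge\sqrt{\delta t}\,\|a_{\le t}\|_2,\qquad t=1,\dots,d. \tag{4}$$
A linear map $A$ is **$\delta$-diffuse** if $s(h)$ is $\delta$-diffuse for every $h\in\ker A$.

For $t=d$, (4) is the usual comparison of the $\ell_1$- and $\ell_2$-norms on the null space. Here it is required of every initial segment.

## 3 Problem Formulation

Let $A:\mathbb R^{d\times b}\to\mathbb R^m$ be linear, and let $y=Ax+\eta$ with $\|\eta\|_2\le\epsilon$. The estimate is any
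$$\hat x\in\operatorname*{argmin}_z\ \|z\|_\varphi\quad\text{s.t.}\quad\|y-Az\|_2\le\epsilon. \tag{5}$$
Let $\sigma_k(x)$ be the distance in $\|\cdot\|_\varphi$ from $x$ to the $k$-sparse signals. The following definition is adapted from [1].

**Definition 3.** The map $A$ is **near ideal** for $(\varphi,k)$ if there are constants $D_0,D_2$, independent of $x,\eta,\epsilon$, such that every solution of (5) satisfies
$$\|\hat x-x\|_2\le D_0\sigma_k(x)+D_2\epsilon. \tag{6}$$
The least $m$ for which such a map exists is denoted by $m(\varphi,k)$.

We also consider signals about which only a norm bound is known. For symmetric norms $\varphi,\psi$, put
$$\mathcal E(A;\varphi,\psi):=\sup\{\|h\|_\psi:\ h\in\ker A,\ \|h\|_\varphi\le1\}.$$
With exact measurements, every decoder has worst-case $\psi$-error at least $\mathcal E$ on the unit ball of $\|\cdot\|_\varphi$, and (5) has error at most $2\mathcal E$; see [9, Chapter 10]. The **Gelfand width** $c_m(\varphi,\psi)$ is the infimum of $\mathcal E$ over all maps with $m$ measurements.

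## 4 Known Results

We use the following theorem of Kashin, in the sharp form due to Garnaev and Gluskin [10]; see also [9, Chapter 10].

**Theorem A.** *If $1/u\le\alpha\le1$, there is a matrix with $u$ columns and at most $C\alpha u\log(2/\alpha)$ rows whose null vectors satisfy $\|z\|_1\ge\sqrt{\alpha u}\,\|z\|_2$.*

We also use these standard facts, found in [9] and [17, Theorem 5.17].

- A $1$-Lipschitz function of independent $\mathcal N(0,1/N)$ variables exceeds its mean by $\tau$ with probability at most $e^{-N\tau^2/2}$.
- For $\nu\le N$, all singular values of an $N\times\nu$ matrix of such variables are within $\sqrt{\nu/N}+\tau$ of $1$, except with probability $2e^{-N\tau^2/2}$.
- Let $3\le d\le b$. A function on $SO(d)\times SO(b)$ that is $1$-Lipschitz in the Frobenius metric deviates from its Haar mean by $\tau$ with probability at most $2e^{-cd\tau^2}$. On $SO(b)$ alone the bound is $2e^{-cb\tau^2}$.
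- A subset of the unit ball of a $\nu$-dimensional normed space contains a $\tau$-net of at most $(1+2/\tau)^\nu$ points.

## 5 Main Results

**Theorem 1.** *Let $\varphi$ be any symmetric norm, and put $\rho=\rho_k(\varphi)$. In the matrix setting,*
$$\rho n\ \le\ m(\varphi,k)\ \le\ C\rho n\log(2\rho d). \tag{7}$$
*In the group setting, (7) holds with an additional factor $\log(2/\rho)$ on the right. The map giving the upper bound depends only on $d,b,\rho$ and the setting. It is near ideal for every pair $(\varphi',k')$ with $\rho_{k'}(\varphi')\le\rho$.*

**Theorem 2.** *Suppose $0<\rho\le1$ and $\rho d\ge100$. There is a symmetric norm $\varphi$ with $\rho_2(\varphi)\le\rho$ such that, in either setting,*
$$m(\varphi,2)\ge n\min\Big\{\frac12,\ \frac{\rho\log(\rho d)}{32}\Big\}.$$

**Theorem 3.** *Consider the matrix setting, and let $b\le m\le n/2$. There is a map $A$ with at most $Cm\log(2m/b)$ measurements such that, for all symmetric norms $\varphi,\psi$,*
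$$\mathcal E(A;\varphi,\psi)\ \le\ \sup\Big\{\frac{\psi(a)}{\varphi(a)}:\ a\ne0\text{ is }\tfrac mn\text{-diffuse}\Big\}\ \le\ C\,c_m(\varphi,\psi). \tag{8}$$

Before the proofs, we make a few observations. The lower bounds in Theorems 1 and 2 use only that every $k$-sparse signal is among the minimizers in (5) when $\epsilon=0$. Theorem 2 shows that the upper bound in (7) is the best possible in terms of $\rho$. Section 7 shows that the lower bound is attained, up to a constant, by the Ky Fan norms. Finally, (8) places one explicit quantity between the Gelfand widths of orders $Cm\log(2m/b)$ and $m$, with no regularity assumption on either norm.

All the upper bounds rest on the next theorem, which is proved in Section 7.

**Theorem 4.** *Let $1/d\le\delta\le1$. In the matrix setting there is a $\delta$-diffuse map with at most $C\delta n\log(2\delta d)$ measurements. In the group setting there is one with at most $C\delta n\log(2\delta d)\log(2/\delta)$ measurements.*

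The proof of Theorem 1 depends on two lemmas. Put $\Lambda=\max_{a\ne0}\varphi(a)/\|a\|_2$. Let $\beta>0$ be such that every $\xi$ in (3) has a subgradient $w$ whose ratio in (3) is at most $\rho_k(\varphi)$ and for which $\|w\|_1\ge\beta$. One can always take $\beta=\varphi(e_1)$, since
$$\varphi(e_1)\|\xi\|_\infty\le\varphi(\xi)=\langle w,\xi\rangle\le\|w\|_1\|\xi\|_\infty.$$
Definition 2 involves only the null space. We may therefore discard dependent measurements and normalize $A$ so that $AA^T=(n/m)I$.

**Lemma 1.** *Suppose $A$ is normalized and $\delta$-diffuse, where $32\rho_k(\varphi)\le\delta\le1$. Then (6) holds with*
$$D_0=\frac2\kappa,\qquad D_2=2\Big(1+\frac\Lambda\kappa\Big)\sqrt{\frac mn},\qquad\text{where }\kappa=\frac\beta2\sqrt{\frac\delta d}.$$

**Proof.** Let $x_0$ be $k$-sparse and $h\in\ker A$. Put $\xi=s(x_0)$ and $a=s(h)$. Choose a sorted $w\in\partial\varphi(\xi)$ as in the definition of $\beta$. If $\xi=0$, use the vector $w$ chosen for $e_1$. Since $w_{\le k}-w_{>k}$ has dual norm one, (1) gives
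$$\|x_0+h\|_\varphi\ge\varphi(\xi-a)\ge\|x_0\|_\varphi+\langle w,a\rangle-2\langle w_{\le k},a\rangle. \tag{9}$$
Set $w_{d+1}=0$. Summation by parts and (4) give
$$\langle w,a\rangle=\sum_t(w_t-w_{t+1})\|a\|_{(t)}\ge\sqrt\delta\,\|a_{\le k}\|_2\sum_{t>k}(w_t-w_{t+1})\sqrt t\ge\sqrt\delta\,\|a_{\le k}\|_2\|w_{>k}\|_2.$$
The last step is the triangle inequality for $\sum_{t>k}(w_t-w_{t+1})\mathbf 1_{\le t}$, a vector that agrees with $w$ beyond coordinate $k$.

Now $\|w_{\le k}\|_2^2\le\delta\|w\|_2^2/32$, so $\sqrt\delta\|w_{>k}\|_2\ge4\|w_{\le k}\|_2$. Hence $\langle w,a\rangle\ge4\langle w_{\le k},a\rangle$. Chebyshev's sum inequality and (4) with $t=d$ also give $\langle w,a\rangle\ge\|w\|_1\|a\|_1/d\ge2\kappa\|h\|_2$. Thus (9) implies
$$\|x_0+h\|_\varphi\ge\|x_0\|_\varphi+\kappa\|h\|_2. \tag{10}$$

Write $\hat x-x=h+h'$ with $h\in\ker A$ and $h'\perp\ker A$. Both $x$ and $\hat x$ are feasible, so $\|h'\|_2\le2\epsilon\sqrt{m/n}$. Let $x_0$ attain $\sigma_k(x)$. By (10) and $\|\hat x\|_\varphi\le\|x\|_\varphi$,
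$$\kappa\|h\|_2\le\|x_0+h\|_\varphi-\|x_0\|_\varphi\le2\sigma_k(x)+\Lambda\|h'\|_2.$$
Adding the bounds on $h$ and $h'$ proves the lemma. ∎

The second lemma is the classical averaging argument from the theory of widths; compare [16, Theorem A].

**Lemma 2.** *Let $B$ be any linear map with $m<n$ measurements. Let $v\neq0$ be sorted, with $v_{>k}=0$. There are $\theta\in[0,m/n]$ and $h\in\ker B$ such that $a=s(h)$ satisfies*
$$\langle v,a\rangle\ge(1-\theta)\|v\|_2^2,\qquad\|a_{>k}\|_2^2\le\theta(1-\theta)\|v\|_2^2.$$

**Proof.** Let $\Pi$ be the orthogonal projection onto $(\ker B)^\perp$. Choose $z$ with $s(z)=v$ by taking its singular vectors, or its row order and row directions, uniformly at random. Its second moment matrix is $\|v\|_2^2I/n$. So for some outcome, $\|\Pi z\|_2^2=\theta\|v\|_2^2$ with $\theta\le m/n$. Put $h=z-\Pi z$. Then
$$\langle z,h\rangle=(1-\theta)\|v\|_2^2,\qquad\|h-(1-\theta)z\|_2^2=\theta(1-\theta)\|v\|_2^2.$$
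Both claims follow from (1), since $(1-\theta)z$ is $k$-sparse. ∎

**Proof of Theorem 1.** If $\rho>1/32$, the identity map gives the upper bound. Otherwise apply Theorem 4 with $\delta=32\rho$, and then Lemma 1.

For the lower bound, let $B$ be near ideal with $m<n$ measurements. By (2),
$$\varphi(\xi-\tau s(h))\ge\varphi(\xi) \tag{11}$$
for all $h\in\ker B$, all $\tau>0$ and all sorted $\xi$ with $\xi_{>k}=0$.

First suppose that $\xi_1>\dots>\xi_k>0$ and that the restriction of $\varphi$ to the first $k$ coordinates is differentiable at $\xi$, with gradient $v$. Every $w\in\partial\varphi(\xi)$ then has $w_{\le k}=v$. The same is true of $w^*$, so $v$ is sorted and lists the $k$ largest magnitudes of $w$. Let $R$ be the maximum of $\|w_{>k}\|_2$ over $\partial\varphi(\xi)$. The minimum in (3) at this $\xi$ equals $\|v\|_2^2/(\|v\|_2^2+R^2)$.

Take $a$ and $\theta$ from Lemma 2. By (11), the derivative of $\varphi$ at $\xi$ in the direction $-a$ is nonnegative. So some $w\in\partial\varphi(\xi)$ has $\langle w,a\rangle\le0$, and therefore
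$$(1-\theta)\|v\|_2^2\le\langle v,a\rangle\le R\|a_{>k}\|_2\le R\sqrt{\theta(1-\theta)}\,\|v\|_2.$$
This rearranges to $\|v\|_2^2/(\|v\|_2^2+R^2)\le\theta\le m/n$.

A convex function is differentiable almost everywhere, so every nonzero sorted $\xi$ with $\xi_{>k}=0$ is a limit of points of the above kind. Their minimizing subgradients have a subsequence converging to an element of $\partial\varphi(\xi)$. This element is nonzero and its ratio is at most $m/n$. By symmetry, $\rho_k(\varphi)\le m/n$. ∎

**Proof of Theorem 2.** For the integers $t$ with $4/\rho\le t\le d-2$, choose distinct angles $\alpha_t\in[\pi/6,\pi/4)$. Define the sorted vectors
$$\lambda^{(t)}=\big(\cos\alpha_t,\ \sin\alpha_t,\ \underbrace{(\rho t)^{-1/2},\dots,(\rho t)^{-1/2}}_{t},\ 0,\dots,0\big),$$
and let $\varphi(a)=\max_t\langle\lambda^{(t)},a^*\rangle$. Every sorted vector has some $\lambda^{(t)}$ as a subgradient. Hence $\rho_2(\varphi)\le1/(1+1/\rho)\le\rho$.

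Let $B$ be near ideal for $(\varphi,2)$ with $m<n$ measurements, and let $a=s(h)$ with $h\in\ker B$. Near $\xi=(\cos\alpha_t,\sin\alpha_t,0,\dots,0)$, only the term with index $t$ attains the maximum. So (11) with small $\tau$ gives
$$\frac{a_3+\dots+a_{t+2}}t\ge a_1\sqrt{\frac\rho{2t}}.$$
Square these inequalities and sum over $t$. By Hardy's inequality the left sides sum to at most $4\|a_{>2}\|_2^2$. Also $\sum_t1/t\ge\log(\rho d/10)\ge\frac12\log(\rho d)$. Thus
$$\rho\log(\rho d)\,a_1^2\le16\|a_{>1}\|_2^2.$$
Lemma 2 with $k=1$ and $v=e_1$ now yields $\rho\log(\rho d)(1-\theta)\le16\theta$ for some $\theta\le m/n$. The result follows. ∎

**Proof of Theorem 3.** The first inequality is Theorem 4 with $\delta=m/n$. For the second, fix a map $B$ with $m$ measurements and a nonzero $\delta$-diffuse $a$. We may assume $d\ge3$, since otherwise every symmetric norm is within a factor two of a multiple of $\|\cdot\|_\infty$, and $\ker B\neq\{0\}$.

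Let $\Pi$ be the orthogonal projection onto $(\ker B)^\perp$. Let $O_1\in SO(d)$ and $O_2\in SO(b)$ be independent and Haar distributed, and put
$$Z(u)=O_1[\operatorname{diag}(u)\ \ 0]O_2^T,\qquad h=Z(a)-\Pi Z(a)\in\ker B.$$
The entries of each $O_i$ are uncorrelated and have equal variances. Consequently
$$\mathbb E\langle\Pi Z(u),Z(w)\rangle=\frac{\operatorname{rank}\Pi}n\langle u,w\rangle. \tag{12}$$
Taking $w\in\partial\psi(a)$ gives
$$\mathbb E\|h\|_\psi\ge\mathbb E\langle h,Z(w)\rangle\ge\psi(a)/2. \tag{13}$$

Next we bound the Ky Fan norms of $h$. We have
$$\|h\|_{(t)}\le\|a\|_{(t)}+\sqrt t\,\|\Pi Z(a_{\le t})\|_2+t\,\|\Pi Z(a_{>t})\|_{\rm op}.$$
By (12) and (4), the middle term has mean at most $\sqrt{\delta t}\|a_{\le t}\|_2\le\|a\|_{(t)}$. For the last term, fix $O_1$ and unit vectors $u,u'$. The function $\langle\Pi(uu'^T),Z(a_{>t})\rangle$ of $O_2$ has mean zero and is $a_t$-Lipschitz. Concentration on $SO(b)$, applied to at most $9^{d+b}$ pairs from $\frac14$-nets, gives $\mathbb E\|\Pi Z(a_{>t})\|_{\rm op}\le Ca_t$. Since $ta_t\le\|a\|_{(t)}$, the variable $Y_t=\|h\|_{(t)}/\|a\|_{(t)}$ has mean at most $C$.

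As a function of $(O_1,O_2)$, $Y_t$ has Lipschitz constant at most $\sqrt{2t}\,a_1/\|a\|_{(t)}\le\sqrt{2t}$. So $\operatorname{Var}Y_t\le Ct/d$. These variances have a bounded sum over the powers of two $t\le d$. Also $Y_{t'}\le2Y_t$ for $t\le t'<2t$. Hence $\mathbb E\max_tY_t\le C$.

Ky Fan's dominance theorem [3] now gives $\mathbb E\|h\|_\varphi\le C\varphi(a)$. Together with (13), this shows that $\psi(a)\le C\,\mathcal E(B;\varphi,\psi)\,\varphi(a)$. ∎

## 6 Special Cases

In this section we evaluate the head fraction for several penalties. Each formula applies in both settings.

First consider the sorted $\ell_1$-norm $\varphi(a)=\sum_i\lambda_ia_i^*$, where $\lambda\ne0$ is sorted. For matrices this is the weighted nuclear norm. The vector $\lambda$ is a subgradient at every sorted point. If $\xi_1>\dots>\xi_k>0=\xi_{k+1}$, every subgradient at $\xi$ begins with $\lambda_{\le k}$, and its remaining part lies in the convex hull of the signed permutations of $(\lambda_{k+1},\dots,\lambda_d)$. Therefore
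$$\rho_k(\varphi)=\frac{\lambda_1^2+\dots+\lambda_k^2}{\lambda_1^2+\dots+\lambda_d^2}, \tag{14}$$
and Lemma 1 applies with $\beta=\|\lambda\|_1$ and $\Lambda=\|\lambda\|_2$. For example, $\lambda_i=i^{-\alpha}$ with fixed $0\le\alpha<1/2$ gives $\rho_k$ of order $(k/d)^{1-2\alpha}$. The Ky Fan norm $\|\cdot\|_{(t)}$ with $t\ge k$ gives $\rho_k=k/t$. The analysis in [1] uses $\gamma=\lambda_d/\lambda_1$, so it does not apply to the latter example when $t<d$.

For the $\ell_1$-norm, the group LASSO norm and the nuclear norm, (14) gives $\rho_k=k/d$. If $\delta=32k/d\le1$, Lemma 1 gives $D_0=1/\sqrt{2k}$, the usual order. In the matrix setting it gives $D_2\le C\sqrt{\log 2k}$. For the nuclear norm alone, $Ckb$ Gaussian measurements suffice [5]. Our map uses $Ckb\log 2k$ measurements, and by Theorem 2 this increase is unavoidable if one map is to serve all penalties with the same head fraction, as long as $k\log 2k\le d$.

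Next suppose $\varphi(u+v)\ge\varphi(u)+\gamma\varphi(v)$ for all $u,v$ with disjoint supports, a form of the $\gamma$-decomposability of [1]. Normalize so that $\varphi(e_1)=1$. Adding coordinates one at a time shows that
$$\varphi(\xi+\tau\mathbf 1_{>k})\ge\varphi(\xi)+\tau\gamma(d-k)\qquad(\xi_{>k}=0,\ \tau>0).$$
Some subgradient at $\xi$ therefore has $\sum_{i>k}w_i\ge\gamma(d-k)$, while all its entries have magnitude at most one. Thus
$$\rho_k(\varphi)\le\frac{k}{\gamma^2(d-k)}.$$
So $\gamma$-decomposability is one way to make the head fraction small. The Ky Fan norms show that it is not the only way.

For $\varphi=\|\cdot\|_1+\mu\|\cdot\|_2$ with $\mu\ge0$, the worst $\xi$ has $k$ equal nonzero entries, and
$$\rho_k(\varphi)=\frac{(\sqrt k+\mu)^2}{(\sqrt k+\mu)^2+d-k}.$$

Finally, suppose $\varphi$ is differentiable at a nonzero $k$-sparse point. By sign symmetry its gradient vanishes off the support. Then $\rho_k(\varphi)=1$, and no compression is possible with any map. This covers the Schatten $p$-norms with $p>1$.

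## 7 Sample Sizes

In this section we prove Theorem 4, and then compare the resulting maps with Gaussian maps. An isometry will mean a matrix with orthonormal columns. Define the unit vector
$$\omega_r=r^{-1/2}\sum_{i=1}^re_i\otimes e_i\in\mathbb R^r\otimes\mathbb R^r.$$

The first lemma is a real Gaussian form of the existence of quantum expanders [13, 22]. The moment argument follows Pisier [21], and is included for completeness.

**Lemma 3.** *For all $r,q\ge1$ there are $r\times r$ matrices $W_1,\dots,W_q$ such that*
$$\Big\|\omega_r\omega_r^T-\frac1q\sum_{i=1}^qW_i\otimes W_i\Big\|_{\rm op}\le\frac C{\sqrt q}.$$

**Proof.** Let all entries of $W_i,W_i'$ be independent $\mathcal N(0,1/r)$, so that $\mathbb E\,W_i\otimes W_i=\omega_r\omega_r^T$. The matrices $X_i=(W_i+W_i')/\sqrt2$ and $Y_i=(W_i-W_i')/\sqrt2$ are again independent with the same law, and
$$W_i\otimes W_i-W_i'\otimes W_i'=X_i\otimes Y_i+Y_i\otimes X_i.$$
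By Jensen's inequality, it suffices to show that $S=\sum_iX_i\otimes Y_i$ satisfies $\mathbb E\|S\|_{\rm op}\le C\sqrt q$.

For $\mathbf i\in\{1,\dots,q\}^{2p}$, put
$$\mu(\mathbf i)=\mathbb E\operatorname{tr}(X_{i_1}X_{i_2}^T\cdots X_{i_{2p-1}}X_{i_{2p}}^T),\qquad\mu_0=\mathbb E\operatorname{tr}(X_1X_1^T)^p.$$
In Wick's formula every pairing contributes a nonnegative amount, and $\mu_0$ includes all pairings. Hence $0\le\mu(\mathbf i)\le\mu_0$. Since $\sum_iX_i$ has the law of $\sqrt qX_1$, we also have $\sum_{\mathbf i}\mu(\mathbf i)=q^p\mu_0$. Therefore
$$\mathbb E\operatorname{tr}(SS^T)^p=\sum_{\mathbf i}\mu(\mathbf i)^2\le q^p\mu_0^2.$$
Take $p=r$. Gaussian concentration gives $\mu_0\le r\,\mathbb E\|X_1\|_{\rm op}^{2r}\le C^r$, and the claim follows. ∎

Let $\mathcal I$ be the set of powers of two $r\ge1$ with $r^2\le d$. The next lemma supplies one embedding for each $r\in\mathcal I$. Part (ii) is the entanglement property. Part (iii) says that the different embeddings use almost orthogonal parts of the space, however those parts are selected.

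**Lemma 4.** *There is an absolute constant $K$ with the following property. Let $\nu\ge d$, and let $N$ be the power of two with $K\nu\le N<2K\nu$. There are maps $U_r:\mathbb R^\nu\to\mathbb R^{N/r}\otimes\mathbb R^r$, $r\in\mathcal I$, such that:*

*(i) $\|U_r\|_{\rm op}\le2$.*

*(ii) If $jr^2\le d$ and $F:\mathbb R^j\to\mathbb R^\nu$ is an isometry, there is an isometry $E:\mathbb R^j\otimes\mathbb R^r\to\mathbb R^{N/r}$ such that*
$$\|U_r^TT_E-F\|_2\le\sqrt j/5,\qquad\text{where }T_E:=(E\otimes I_r)(I_j\otimes\omega_r).$$

*(iii) Let $j_r\ge0$ be integers with $\sum_rj_rr^2\le d$. For all isometries $E_r:\mathbb R^{j_rr}\to\mathbb R^{N/r}$ and $F:\mathbb R^l\to\mathbb R^\nu$,*
$$\sum_r\|(E_r^T\otimes I_r)U_rF\|_2^2\le C\Big(l+\sum_rj_r\Big).$$

**Proof.** Let all entries of all the $U_r$ be independent $\mathcal N(0,1/N)$. For large $K$, with probability at least $0.9$ we have $\|U_r^TU_r-I\|_{\rm op}\le1/15$ for all $r$. This gives (i).

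For (ii), fix $r,j,F$, and let $\Delta(F)=\min_E\|U_rF-T_E\|_2$. The entries of $U_rF$ have three indices, ranging over $N/r$, $r$ and $j$ values. Rearrange the entries of $\sqrt r\,U_rF$ into an $(N/r)\times jr$ matrix $G$. Its entries are independent $\mathcal N(0,r/N)$. The same rearrangement turns $\sqrt r\,T_E$ into $E$. Taking $E$ to be the polar factor of $G$, we get
$$\mathbb E\Delta(F)^2\le\frac1r\,\mathbb E\|G^TG-I\|_2^2=\frac{jr(jr+1)}N\le\frac{2j}K.$$
Moreover, $\Delta(F)$ is a $1$-Lipschitz function of $U_r$. For large $K$, it therefore exceeds $\sqrt j/30$ with probability at most $e^{-cNj}$.

The isometries $F$ have a $\frac1{60}$-net in operator norm with at most $121^{\nu j}$ points. For large $K$, with probability at least $0.9$ the bound $\Delta\le\sqrt j/30$ holds at all net points, for all $r$ and $j$. By (i), $\Delta(F)\le\sqrt j/15$ then holds for every $F$. Now (ii) follows from
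$$U_r^TT_E-F=U_r^T(T_E-U_rF)+(U_r^TU_r-I)F.$$

For (iii), fix $l$ and $(j_r)$, and put $J=l+\sum_rj_r$. Allow $E_r$ and $F$ to be arbitrary contractions of the given sizes. The square root of the left side of (iii) is the Euclidean norm of an expression that is bilinear in $(E_r)_r$ and $F$. Its supremum is thus at most twice its maximum over $\frac14$-nets in operator norm. Since $E_r$ has $Nj_r$ entries, these nets have at most $9^{NJ}$ points jointly.

At each net point, this norm is a $1$-Lipschitz function of $(U_r)_r$, with second moment at most $l\sum_rj_rr^2/N\le l$. It exceeds $\sqrt l+\sqrt{8J}$ with probability at most $e^{-4NJ}$. So (iii) fails for the given integers with probability at most $e^{-NJ}$. The sum of these probabilities over $l\ge1$ and all $(j_r)$ is less than $0.1$ for large $K$. All three properties therefore hold together with positive probability. ∎

We now combine the two lemmas.

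**Lemma 5.** *Consider the matrix setting. Let $q_r$ be positive integers, indexed by a subset of $\mathcal I$. There is a map $A$ with at most $Cn\sum_rq_r/r^2$ measurements such that*
$$\sum_r\sqrt{q_r}\,j_r\,s_{j_r}(h)\le C_0\Big(\|h\|_{(t)}+\sum_r\|h\|_{(j_r)}\Big) \tag{15}$$
*for all $h\in\ker A$ and all integers $j_r\ge0$ and $t$ with $\sum_rj_rr^2\le t\le d$. Terms with $j_r=0$ are omitted, and $C_0$ is an absolute constant.*

**Proof.** Take $U_r$ from Lemma 4 with $\nu=d$, and $V_r$ from the same lemma with $\nu=b$. Regard $U_rhV_r^T$ as an array of $r\times r$ blocks. There are at most $4K^2n/r^2$ blocks. The map $A$ records the inner product of each block with each of the $q_r$ matrices $W_i$ of Lemma 3. Thus, for $h\in\ker A$,
$$\langle U_rhV_r^T,\ M\otimes W_i\rangle=0\qquad\text{for all }M\text{ and }i. \tag{16}$$

First consider one scale $r$, and write $j=j_r\ge1$. Let $F,F'$ contain the $j$ leading left and right singular vectors of $h$. Then
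$$h=F\Sigma F'^T+h',\qquad F^Th'=0,\quad h'F'=0,\quad\|h'\|_{\rm op}\le s_j(h),$$
where $\Sigma=\operatorname{diag}(s_1(h),\dots,s_j(h))$. Choose $E_r,E_r'$ by Lemma 4(ii), and put $X=U_r^TT_{E_r}$ and $X'=V_r^TT_{E_r'}$. We have
$$X^ThX'=(X^TF)\,\Sigma\,(F'^TX')+(X-F)^Th'(X'-F').$$
The last term has nuclear norm at most $js_j(h)/25$.

Each of $X^TF$ and $F'^TX'$ is within $\sqrt j/5$ of the identity in Frobenius norm. Each therefore has at most $4j/25$ singular values below $1/2$. So there is a subspace of dimension at least $17j/25$ on which the first term multiplies lengths by at least $s_j(h)/4$. It follows that
$$\|X^ThX'\|_*\ge\Big(\frac{17}{100}-\frac1{25}\Big)js_j(h)\ge\frac{js_j(h)}8. \tag{17}$$

Define the square matrix of order $jr^2$
$$H_r=(E_r^T\otimes I_r)\,U_rhV_r^T\,(E_r'\otimes I_r).$$
By (16), $H_r$ is orthogonal to $O\otimes W_i\otimes W_i$ for every $j\times j$ matrix $O$. Choose an orthogonal $O$ with $\langle X^ThX',O\rangle=\|X^ThX'\|_*$. Then
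$$\|X^ThX'\|_*=\langle H_r,O\otimes\omega_r\omega_r^T\rangle=\Big\langle H_r,\ O\otimes\Big(\omega_r\omega_r^T-\frac1{q_r}\sum_iW_i\otimes W_i\Big)\Big\rangle.$$
Lemma 3 and (17) give
$$\sqrt{q_r}\,j_r\,s_{j_r}(h)\le C\|H_r\|_*. \tag{18}$$

It remains to add the scales without losing a factor equal to their number. Stack the matrices $(E_r^T\otimes I_r)U_r$ vertically into a matrix $\mathbf U$, and the matrices $(E_r'^T\otimes I_r)V_r$ into $\mathbf V$. Each has at most $t$ rows. The $H_r$ are the diagonal blocks of $\mathbf Uh\mathbf V^T$. The pinching inequality and Horn's inequality for products [3] give
$$\sum_r\|H_r\|_*\le\|\mathbf Uh\mathbf V^T\|_*\le\sum_{i\le t}s_i(\mathbf U)s_i(h)s_i(\mathbf V)\le\sum_{i\le t}s_i(h)\,\frac{s_i(\mathbf U)^2+s_i(\mathbf V)^2}2. \tag{19}$$

For $l\le t$, the sum $\sum_{i\le l}s_i(\mathbf U)^2$ is the maximum of $\|\mathbf UF\|_2^2$ over isometries $F$ with $l$ columns. Each block with $j_r>l$ contributes at most $4l$, by Lemma 4(i). Apply Lemma 4(iii) to the other blocks. The result is
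$$\sum_{i\le l}s_i(\mathbf U)^2\le C\Big(l+\sum_r\min\{l,j_r\}\Big),$$
and the same holds for $\mathbf V$. The expression in parentheses is the $l$-th partial sum of $\mathbf 1_{\le t}+\sum_r\mathbf 1_{\le j_r}$. Since $s(h)$ is sorted, summation by parts bounds (19) by $C(\|h\|_{(t)}+\sum_r\|h\|_{(j_r)})$. Together with (18), this proves (15). ∎

**Proof of Theorem 4.** If $\delta>1/16$, use the identity map. So assume $\delta\le1/16$.

Consider first the matrix setting. Let $r_0$ be the power of two with $1/(8\sqrt\delta)<r_0\le1/(4\sqrt\delta)$. Apply Lemma 5 with
$$q_r=\lceil(48C_0)^2\delta r^2\rceil,\qquad r\in\mathcal I,\ r\ge r_0.$$
Each scale uses at most $C\delta n$ measurements, and there are at most $C\log(2\delta d)$ scales.

Let $0\ne h\in\ker A$ and $a=s(h)$, and fix $t$. Put
$$Q=\|a_{\le t}\|_2,\qquad\tau=\frac{2Q}{\sqrt t},\qquad j_r=\#\{i\le t:\ a_i\ge\tau r\},\qquad Q_1^2=\sum_{i\le j_{r_0}}a_i^2,$$
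where $r$ ranges over all powers of two that are at least $r_0$. If $j_r>0$ then $r^2\le t/4$, so $r\in\mathcal I$. Summing a geometric series for each index $i$ gives
$$\frac{Q_1^2}{4\tau^2}\le\sum_rj_rr^2\le\frac{4Q^2}{3\tau^2}\le t.$$
Thus (15) applies. Since $a_{j_r}\ge\tau r$, its left side is at least
$$48C_0\sqrt\delta\,\tau\sum_rj_rr^2\ge12C_0\sqrt\delta\,Q_1^2/\tau.$$
An index $i\le j_{r_0}$ is counted by at most $a_i/(\tau r_0)$ of the numbers $j_r$. Hence
$$\sum_r\|h\|_{(j_r)}\le\frac{Q_1^2}{\tau r_0}\le8\sqrt\delta\,Q_1^2/\tau.$$
Substituting in (15) gives $Q_1^2\le\tau\|a\|_{(t)}/(4\sqrt\delta)$. The remaining entries are less than $\tau r_0$, so $Q^2-Q_1^2$ obeys the same bound. Adding the two bounds gives $Q^2\le Q\|a\|_{(t)}/\sqrt{\delta t}$, which is (4).

In the group setting a Calderón–Zygmund stopping argument suffices. Add zero rows to make $d$ a power of two. For every dyadic interval $I$ of rows with $8\delta|I|>1$, apply the matrix of Theorem A, with $\alpha=8\delta$, to each column of the submatrix $h_I$. This uses the stated number of measurements.

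Let $h\neq0$ be in the null space, and let $u$ be its vector of row norms in the original order. For a standard Gaussian $g\in\mathbb R^b$, the vector $h_Ig$ obeys the inequality of Theorem A. Moreover $\mathbb E\|h_Ig\|_1=\sqrt{2/\pi}\,\|u_I\|_1$, and concavity of the square root gives $\mathbb E\|h_Ig\|_2\ge\sqrt{2/\pi}\,\|u_I\|_2$. Hence
$$\|u_I\|_1\ge\sqrt{8\delta|I|}\,\|u_I\|_2. \tag{20}$$
For the shorter dyadic intervals (20) is trivial.

Let $T$ index the $t$ largest entries of $u$, and put $\tau=\|u_T\|_2/\sqrt t$. Consider the maximal dyadic intervals with $\|u_{I\cap T}\|_2^2>\tau^2|I|$. They are disjoint and their total length is less than $t$. In particular each has a parent, so $\|u_{I\cap T}\|_2^2\le2\tau^2|I|$. By (20),
$$\|u_{I\cap T}\|_2^2\le\tau\sqrt{2|I|}\,\|u_I\|_2\le\frac{\tau\|u_I\|_1}{2\sqrt\delta}.$$
Entries of $u_T$ outside these intervals are at most $\tau$. Therefore
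$$\|u_T\|_2^2\le\Big(\frac1{2\sqrt\delta}+1\Big)\tau\|u\|_{(t)}\le\frac{\tau\|u\|_{(t)}}{\sqrt\delta},$$
which is again (4). ∎

We close this section with the comparison announced in the introduction.

**Theorem 5.** *Consider the matrix setting with $b=d$, and the penalty $\|\cdot\|_{(t)}$, where $k\le t\le d$. Then*
$$\frac{kd^2}t\le m(\varphi,k)\le C\,\frac{kd^2}t.$$
*In contrast, a standard Gaussian map with $m\le c\min\{d^2,\ kd^3/t^2\}$ measurements fails to recover a fixed rank $k$ orthogonal projection from exact data, with probability at least $1-Ce^{-cm}$.*

**Proof.** The lower bound follows from Theorem 1 and (14).

For the upper bound, let $r_0$ be the largest power of two with $kr_0^2\le t$. Apply Lemma 5 with $q_r=Lr/r_0$ for $r_0\le r\le\sqrt t$, where $L$ is a large absolute integer. This uses at most $CLnk/t$ measurements. For $j\le k$, use (15) at a single scale, namely the largest $r$ with $jr^2\le t$. Since $r/r_0\ge\frac12\sqrt{k/j}$, every null matrix satisfies
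$$js_j(h)\le CL^{-1/2}(j/k)^{1/4}\|h\|_{(t)}.$$
Divide by $j$ and sum over $j\le k$. For large $L$ this gives $\|h\|_{(k)}\le\frac14\|h\|_{(t)}$. Now (9) with $w=\mathbf 1_{\le t}$ yields
$$\|x_0+h\|_{(t)}\ge\|x_0\|_{(t)}+\tfrac12\|h\|_{(t)}.$$
So (10) holds for some $\kappa>0$, and the last paragraph of the proof of Lemma 1 gives (6).

Now let $B$ be Gaussian and let $x$ be the projection. For a fixed unit vector $y$, the matrix $B^Ty$ has independent standard Gaussian entries. Its nuclear norm has mean at least $cd^{3/2}$ and is a $\sqrt d$-Lipschitz function of those entries. Concentration and a net of the sphere show that, when $m\le cd^2$,
$$\|B^Ty\|_*\ge cd^{3/2}\|y\|_2\qquad\text{for all }y,$$
except with probability $2e^{-cd^2}$. Also $\|Bx\|_2\le2\sqrt{mk}$, except with probability $e^{-m/2}$. By duality there is a $z$ with $Bz=Bx$ and $\|z\|_{\rm op}\le C\sqrt{mk}/d^{3/2}$. If $m\le ckd^3/t^2$, then $\|z\|_{(t)}<k=\|x\|_{(t)}$, so $x$ is not a minimizer. ∎

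With $k=1$ and $t=\lceil\sqrt d\rceil$, the two counts are of order $d^{3/2}$ and $d^2$. A normalized Gaussian map with $cd^2$ measurements has the RIP for ranks up to a fixed fraction of $d$ [5]. It nevertheless fails here at rank one, while a map with far fewer measurements succeeds.

## 8 Conclusions

For unitarily invariant penalties, the property that governs near-ideal behavior is that every low-rank point has a subgradient with most of its energy outside the leading singular values. The head fraction measures this property, and determines the required number of measurements within a logarithm that cannot be removed in general. The maps that achieve the bound do not depend on the penalty, and are nearly optimal for the Gelfand widths between all unitarily invariant norms.

Three questions remain open. The first is to locate each individual penalty within the range (7). The second is whether the product of the two logarithms is needed in the group setting; the factor $\log(2/\rho)$ is needed already for the $\ell_1$-norm [8]. The third is to construct diffuse maps explicitly.

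## References

1. M. E. Ahsen and M. Vidyasagar, Near-ideal behavior of compressed sensing algorithms, arXiv:1401.6623, 2014.
2. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, Living on the edge: phase transitions in convex programs with random data, *Inf. Inference* 3 (2014).
3. R. Bhatia, *Matrix Analysis*, Springer, 1997.
4. E. J. Candès, The restricted isometry property and its implications for compressed sensing, *C. R. Math.* 346 (2008).
5. E. J. Candès and Y. Plan, Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements, *IEEE Trans. Inform. Theory* 57 (2011).
6. B. Carl and A. Defant, Asymptotic estimates for approximation quantities of tensor product identities, *J. Approx. Theory* 88 (1997).
7. V. Chandrasekaran, B. Recht, P. A. Parrilo and A. S. Willsky, The convex geometry of linear inverse problems, *Found. Comput. Math.* 12 (2012).
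8. S. Foucart, A. Pajor, H. Rauhut and T. Ullrich, The Gelfand widths of $\ell_p$-balls for $0<p\le1$, *J. Complexity* 26 (2010).
9. S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*, Birkhäuser, 2013.
10. A. Yu. Garnaev and E. D. Gluskin, The widths of a Euclidean ball, *Dokl. Akad. Nauk SSSR* 277 (1984).
11. V. Guruswami, J. R. Lee and A. Razborov, Almost Euclidean subspaces of $\ell_1^N$ via expander codes, *Combinatorica* 30 (2010).
12. A. W. Harrow, A. Montanaro and A. J. Short, Limitations on quantum dimensionality reduction, *Proc. ICALP*, 2011.
13. M. B. Hastings, Random unitaries give quantum expanders, *Phys. Rev. A* 76 (2007).
14. P. Hayden, D. W. Leung and A. Winter, Aspects of generic entanglement, *Comm. Math. Phys.* 265 (2006).
15. A. Hinrichs, J. Prochno and J. Vybíral, Gelfand numbers of embeddings of Schatten classes, *Math. Ann.* 380 (2021).
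16. Yu. Malykhin and K. Ryutin, Kolmogorov widths of balls in mixed norms: the case of rigidity, arXiv:2502.20152, 2025.
17. E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.
18. S. Negahban, P. Ravikumar, M. J. Wainwright and B. Yu, A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers, *Statist. Sci.* 27 (2012).
19. S. Oymak, A. Jalali, M. Fazel, Y. C. Eldar and B. Hassibi, Simultaneously structured models with application to sparse and low-rank matrices, arXiv:1212.3753.
20. S. Oymak, K. Mohan, M. Fazel and B. Hassibi, A simplified approach to recovery conditions for low rank matrices, *Proc. IEEE ISIT*, 2011.
21. G. Pisier, Grothendieck's theorem, past and present, *Bull. Amer. Math. Soc.* 49 (2012).
22. G. Pisier, Quantum expanders and geometry of operator spaces, *J. Eur. Math. Soc.* 16 (2014).
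23. J. Prochno, Gelfand numbers of Schatten class embeddings in the quasi-Banach range, arXiv:2611.08448, 2026.
24. J. Prochno and M. Strzelecki, Approximation, Gelfand, and Kolmogorov numbers of Schatten class embeddings, *J. Approx. Theory* 277 (2022).
25. B. Recht, M. Fazel and P. A. Parrilo, Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization, *SIAM Rev.* 52 (2010).
26. Y. Traonmilin and R. Gribonval, Stable recovery of low-dimensional cones in Hilbert spaces: one RIP to rule them all, arXiv:1510.00504.
27. Y. Traonmilin, R. Gribonval and S. Vaiter, A theory of optimal convex regularization for low-dimensional recovery, arXiv:2112.03540.
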